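\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dg}{\dagger}

\title{Rectangular Itzykson--Zuber integrals and finite volume partition functions from a Gaussian shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the determinant formula of Jackson, \c Sener and Verbaarschot for the Itzykson--Zuber integral of two complex rectangular matrices. Suitably normalized, both sides of the formula are kernels which preserve the leading term of every antisymmetric polynomial. For the group integral this follows from a shift in a Gaussian integral, and for the determinant it follows from Euler's integral for the factorial. The first Taylor term at which the two sides differed would then be orthogonal to itself. No differential equation, group character or Hermitian Itzykson--Zuber formula is used. The same argument gives the finite volume effective QCD partition function for different quark masses and any integer topological charge.
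\end{abstract}

\section{Introduction}

In a box whose side $L$ is large on the hadronic scale but small compared with the Compton wavelength of the pion, the mass dependence of QCD is described by a single unitary matrix \cite{LS}. For $N_f$ flavors and topological charge $\nu\in\mathbb Z$, the effective partition function is
\begin{equation}
Z_\nu=\int_{U(N_f)}dU\,(\det U)^\nu\exp\left(\re\tr\mu U^\dg\right).
\label{Zdef}
\end{equation}
Here $\mu$ is diagonal with entries $\mu_k=m_kL^4\Sigma\ge0$, where the $m_k$ are the quark masses and $\Sigma$ is the chiral condensate. All Haar measures in this paper have total mass one.

Jackson, \c Sener and Verbaarschot \cite{JSV} derived for $\nu=0$, and conjectured for all $\nu$, that
\begin{equation}
Z_\nu=C_{N_f}\,\frac{\det_{k,l}\left[\mu_k^{l-1}I_\nu^{(l-1)}(\mu_k)\right]}{\Delta(\mu^2)},
\qquad C_n=2^{n(n-1)/2}\prod_{j=0}^{n-1}j!\,,
\label{Z}
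\end{equation}
where $I_\nu$ is the modified Bessel function and $\Delta(x)=\prod_{k<l}(x_l-x_k)$. The central result of their paper, from which the case $\nu=0$ follows as a limit, is an integral of Itzykson--Zuber type. Let $n\ge1$ and $\nu\ge0$ be integers, and let $R$ and $S$ be complex $(n+\nu)\times n$ matrices with singular values $r_k$ and $s_k$. Then
\begin{equation}
\int_{U(n+\nu)}\!dU\int_{U(n)}\!dV\,e^{\re\tr URVS^\dg}
=\frac{2^{n(n+\nu-1)}\,c_\nu\,\det_{k,l}I_\nu(r_ks_l)}{\Delta(r^2)\,\Delta(s^2)\prod_k(r_ks_k)^\nu},
\qquad c_\nu=\prod_{j=0}^{n-1}j!\,(j+\nu)!\,.
\label{IZ}
\end{equation}
The quotients in (\ref{Z}) and (\ref{IZ}) are defined by continuity where a denominator vanishes.

Both formulas are now well established. The integral (\ref{IZ}) is usually named after Berezin and Karpelevich \cite{BK}, and (\ref{Z}) for $\nu=0$ goes back to Brower, Rossi and Tan \cite{BRT}. The conjecture for $\nu\neq0$ was settled by Akuzawa and Wadati \cite{AW}, who used the Hermitian Itzykson--Zuber formula \cite{HC,IZ}.

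There are two standard routes to (\ref{IZ}); see \cite{ZZ} for a review. The first is the diffusion method of \cite{IZ}, applied to square matrices by Guhr and Wettig \cite{GW} and to rectangular ones in \cite{JSV}. Besides the Jacobian of the singular value decomposition, it needs the separation of the radial Laplacian, the heat kernel of a singular Bessel operator, uniqueness for the corresponding initial value problem, and a normalization integral of Selberg type. The second is the character expansion \cite{Bal,SW,GT}. This is a short computation, but it rests on Weyl's character and dimension formulas, Schur orthogonality, and the character coefficients of the exponential.

Our purpose is to give a proof which keeps only the Jacobian from these two lists. From the diffusion method we borrow the Gaussian convolution and the multiplication by a Vandermonde determinant. The simplification is that the convolution never has to be computed: it is enough to know that it does not change the leading term of a polynomial. The uniqueness argument which exploits this is modeled on the familiar one for orthogonal polynomials. Indeed, the Bessel kernels below are known to generate Laguerre polynomials in one and several variables \cite{BF}, although we shall not use this fact. Also close in spirit is the work of Miglioli \cite{Mig}, who obtains the Hermitian formula by identifying the reproducing kernels of two Segal--Bargmann spaces. That approach requires an exact isometry, whereas we compare leading terms only.

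Section 2 characterizes the Bessel determinant by two properties. In section 3 we check them for the group integral, which proves (\ref{IZ}). In section 4 we insert a power of a determinant into the same argument and obtain (\ref{Z}) for every integer $\nu$.

\section{The Bessel kernel for $n=1$ and its extension to arbitrary $n$}

Fix an integer $\nu\ge0$ and put
\[
\phi(z)=\sum_{j\ge0}\frac{z^j}{j!\,(j+\nu)!}=z^{-\nu/2}I_\nu(2\sqrt z).
\]
For a single variable $y>0$ and an integer $k\ge0$, termwise integration of this positive series gives
\begin{equation}
\int_0^\infty x^k\phi(xy)\,x^\nu e^{-x}dx
=\sum_{j\ge0}\frac{(j+\nu+k)!}{(j+\nu)!}\,\frac{y^j}{j!}
=y^{-\nu}\frac{d^k}{dy^k}\left(y^{\nu+k}e^y\right)
=e^y\left[y^k+\cdots\right].
\label{one}
\end{equation}
Here and below, the dots in square brackets stand for a polynomial of lower degree than the term displayed. They stand for zero if that term is a constant.

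Now let $x,y\in(0,\infty)^n$, and write $|x|=\sum_kx_k$ and $w(x)=\prod_kx_k^\nu e^{-x_k}$. All integrals over $x$ run over $(0,\infty)^n$. We consider kernels $K(x,y)$ with the following two properties.

\begin{itemize}
\item[(A)] $K=\sum_{d\ge0}K_d$, where $K_d$ is a real polynomial, antisymmetric in $x$, and homogeneous of degree $d$ in $x$ and of the same degree $d$ in $y$. For each $y$, the function $w(x)\sum_d|K_d(x,y)|$ has finite moments of all orders.
\item[(B)] For every nonzero homogeneous antisymmetric polynomial $p$,
\[
\int p(x)\,K(x,y)\,w(x)\,dx=e^{|y|}\left[p(y)+\cdots\right].
\]
\end{itemize}
We claim that \emph{exactly one kernel has both properties, namely}
\begin{equation}
K(x,y)=\frac1{n!}\det_{k,l}\phi(x_ky_l).
\label{K}
\end{equation}

The Taylor series of (\ref{K}) has the form required in (A). Since $\phi(z)\le e^{2\sqrt z}$, the Cauchy--Schwarz inequality gives $\sum_d|K_d|\le e^{2\sqrt{|x||y|}}$, so the moments are finite. In (B), the $n!$ terms of the determinant contribute equally because $p$ is antisymmetric. We may therefore replace $K$ by $\prod_k\phi(x_ky_k)$, and (B) follows by applying (\ref{one}) to each monomial of $p$.

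Suppose that a different kernel $K'$ also satisfies (A) and (B). Take the smallest $d$ with $K_d\ne K'_d$, and fix $y$ such that
\[
p(x)=K_d(x,y)-K'_d(x,y)
\]
is not the zero polynomial. It is antisymmetric and homogeneous of degree $d$. For $0<t\le1$ we have
\begin{equation}
e^{t|y|}q(t)=\int p(x)\,(K-K')(x,ty)\,w(x)\,dx
=t^d\int p(x)^2\,w(x)\,dx+O(t^{d+1}),
\label{unique}
\end{equation}
where $q$ is a polynomial of degree less than $d$. The first equality is (B), in which the leading terms cancel, and the second is (A). Thus $q(t)/t^d$ tends to a finite nonzero limit as $t\to0$. This is impossible for a polynomial of degree less than $d$, and the claim is proved.

\section{The Itzykson--Zuber integral for rectangular matrices}

Let $X$ and $Y$ be complex $(n+\nu)\times n$ matrices, and let $x$ and $y$ be the eigenvalues of $X^\dg X$ and $Y^\dg Y$. By the singular value decomposition, the integral
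\begin{equation}
F(x,y)=\int_{U(n+\nu)}dU\int_{U(n)}dV\,\exp\left(2\re\tr UXVY^\dg\right)
\label{F}
\end{equation}
depends only on $x$ and $y$. Let $\langle\,\cdot\,\rangle$ denote the average over $X$ with probability density proportional to $\exp(-\tr X^\dg X)$. The unordered eigenvalues $x$ then have the Wishart density\footnote{We recall the standard computation. Let $\Xi$ be the rectangular diagonal matrix with distinct entries $\xi_k=\sqrt{x_k}>0$. By invariance, the Jacobian of $X=U\Xi V^\dg$ may be computed at $U=1$, $V=1$, where $\delta X=\delta\Xi+A\Xi-\Xi B$ with $A$ and $B$ anti-Hermitian. The entry $\delta X_{kk}=\delta\xi_k+\xi_k(A_{kk}-B_{kk})$ contributes a factor $\xi_k$. The $\nu$ entries $\delta X_{ik}=\xi_kA_{ik}$ with $i>n$ contribute $\xi_k^{2\nu}$. For $k<l\le n$, the pair $\delta X_{kl}=\xi_lA_{kl}-\xi_kB_{kl}$ and $-\overline{\delta X_{lk}}=\xi_kA_{kl}-\xi_lB_{kl}$ contributes $(\xi_l^2-\xi_k^2)^2$. The radial measure is therefore proportional to $\Delta(\xi^2)^2\prod_k\xi_k^{2\nu+1}d\xi_k$, that is, to $\Delta(x)^2\prod_kx_k^\nu\,dx_k$.}
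\begin{equation}
a_\nu\,\Delta(x)^2\,w(x),
\label{wishart}
\end{equation}
with a constant $a_\nu>0$ which we need not know in advance. We show that $a_\nu\Delta(x)\Delta(y)F(x,y)$ satisfies (A) and (B).

By a polynomial in a matrix we mean a polynomial in the real and imaginary parts of its entries. We call it invariant if it is unchanged under $X\to UXV$. On real diagonal matrices, an invariant polynomial is symmetric and even in each entry. It is therefore a symmetric polynomial in $x$ of half the degree. Conversely, a symmetric polynomial in $x$ is a polynomial in the traces $\tr(X^\dg X)^k$, and hence an invariant polynomial in $X$.

To check (A), expand the exponential in (\ref{F}). After integration, the term of order $j$ is invariant and homogeneous of degree $j$ in each of $X$ and $Y$. It thus vanishes for odd $j$, and for even $j$ it is symmetric and homogeneous of degree $j/2$ in each of $x$ and $y$. Multiplication by $\Delta(x)\Delta(y)$ gives a series of the required form. Since $|\tr UXVY^\dg|\le\sqrt{|x||y|}$, the absolute values of the terms of $F$ sum to at most $e^{2\sqrt{|x||y|}}$, so the moments are finite.

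To check (B), write $p=\Delta f$, where $f$ is a homogeneous symmetric polynomial, and let $P(X)=f(x)$ be the corresponding invariant polynomial. Completing the square and shifting $X\to X+Y$ gives
\begin{equation}
\left\langle P(X)\,e^{2\re\tr XY^\dg}\right\rangle
=e^{|y|}\,\langle P(X+Y)\rangle
=e^{|y|}\left[P(Y)+\cdots\right].
\label{shift}
\end{equation}
The polynomial $\langle P(X+Y)\rangle$ in $Y$ is invariant, so the last bracket has the form $[f(y)+\cdots]$. On the left we may replace $X$ by $UXV$ and integrate over $U$ and $V$, which turns the exponential into $F(x,y)$. With (\ref{wishart}), equation (\ref{shift}) becomes
\begin{equation}
a_\nu\int f(x)\,F(x,y)\,\Delta(x)^2\,w(x)\,dx=e^{|y|}\left[f(y)+\cdots\right].
\label{radial}
\end{equation}
Multiplied by $\Delta(y)$, this is (B).

By section 2, $a_\nu\Delta(x)\Delta(y)F(x,y)$ equals the kernel (\ref{K}). To find $a_\nu$, compare the coefficients of $\prod_k(x_ky_k)^{k-1}$. In $\Delta(x)\Delta(y)F(x,y)$ the coefficient is $F(0,0)=1$. In $\det\phi(x_ky_l)$ only the diagonal product contributes, and it gives $1/c_\nu$. Hence $a_\nu=1/(n!\,c_\nu)$, and
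\begin{equation}
F(x,y)=c_\nu\,\frac{\det_{k,l}\phi(x_ky_l)}{\Delta(x)\,\Delta(y)}.
\label{result}
\end{equation}
Setting $X=R/2$ and $Y=S$ completes the proof of (\ref{IZ}).\footnote{The heat kernel form of the integral in \cite{JSV} is the case $X=R/\sqrt t$, $Y=S/\sqrt t$ of (\ref{result}), multiplied by $e^{-|x|-|y|}$. Our constant agrees with that form and with \cite{ZZ}. In the form corresponding to (\ref{IZ}), the factor $2^{-\nu(\nu+1)}$ printed in the preprint of \cite{JSV} should read $2^{-\nu(\nu-1)/2}$. We have also ordered the factors of $\Delta$ so that (\ref{Z}) has the correct sign.}

\section{The finite volume partition function for arbitrary topological charge}

Let $n=N_f$. For $\nu=0$, the partition function (\ref{Zdef}) is the integral (\ref{IZ}) at $R=\mu$ and $S=\mathbf 1$, and only the limit at the end of this section is needed. In general we may assume $\nu\ge0$, because $I_{-\nu}=I_\nu$ and complex conjugation of $U$ gives $Z_{-\nu}=Z_\nu$. All matrices in this section are $n\times n$, while $\phi$ and $w$ keep their index $\nu$.

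For $X=\diag(\xi_k)$ and $Y=\diag(\eta_k)$, consider
\[
G=\int_{U(n)}dU\int_{U(n)}dV\,(\det UV)^\nu\exp\left(2\re\tr UXVY^\dg\right).
\]
Allow the entries to be complex for a moment. A change $\xi_k\to e^{i\theta}\xi_k$ can be absorbed in $U$, and it multiplies $G$ by $e^{-i\nu\theta}$. In every Taylor monomial of $G$, the variable $\xi_k$ therefore occurs as $\bar\xi_k^{\,\nu}$ times a power of $|\xi_k|^2$. Likewise, $\eta_k$ occurs as $\eta_k^\nu$ times a power of $|\eta_k|^2$. For $\xi_k=\sqrt{x_k}$ and $\eta_k=\sqrt{y_k}$ we can thus write
\[
G=\widetilde F(x,y)\prod_k(\xi_k\eta_k)^\nu,
\]
where $\widetilde F$ is a power series whose terms have equal degrees in $x$ and $y$. It is real, by complex conjugation of $U$ and $V$. It is symmetric in $x$, since a permutation of the $\xi_k$ can be absorbed in $U$ and $V$ without changing $\det UV$. The absolute values of its homogeneous terms sum to at most $e^{2\sqrt{|x||y|}}\prod_k(x_ky_k)^{-\nu/2}$, and the negative powers of $x_k$ are compensated by $w$. So $\Delta(x)\Delta(y)\widetilde F$ satisfies (A).

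Next apply (\ref{shift}) to square matrices, with $P(X)=f(x)(\det X)^\nu$ and $Y=\diag(\eta_k)$. The eigenvalue density is now $a_0\Delta(x)^2e^{-|x|}$. Averaging over $X\to UXV$ turns the quantity inside the left-hand average into
\[
f(x)\,G\prod_k\xi_k^\nu=f(x)\,\widetilde F(x,y)\prod_kx_k^\nu\eta_k^\nu ,
\]
so the weight $w$ reappears. On the right, $\langle P(X+Y)\rangle$ is multiplied by $e^{i\nu\theta}$ under $\eta_k\to e^{i\theta}\eta_k$. It is therefore $\prod_k\eta_k^\nu$ times a polynomial in $y$, whose leading term is $f(y)$. Cancelling $\prod_k\eta_k^\nu$, we obtain (\ref{radial}) with $a_0\widetilde F$ in place of $a_\nu F$. Hence $a_0\Delta(x)\Delta(y)\widetilde F$ satisfies (B) as well, and it too equals the kernel (\ref{K}). In other words,
\begin{equation}
\widetilde F/c_0=F/c_\nu ,
\label{same}
\end{equation}
where $F$ is the rectangular integral (\ref{result}). For $R=\diag(r_k)$ and $S=\diag(s_k)$ with positive entries, the choice $X=R/2$, $Y=S$ now gives
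\begin{equation}
\int dU\,dV\,(\det UV)^\nu\,e^{\re\tr URVS}
=C_n^2\,\frac{\det_{k,l}I_\nu(r_ks_l)}{\Delta(r^2)\,\Delta(s^2)},
\label{twisted}
\end{equation}
a formula obtained by character expansion in \cite{SW}.

At $R=\mu$ and $S=\mathbf 1$ the left-hand side is $Z_\nu$, because $VU$ is Haar distributed. On the right, division by $\Delta(s)$ replaces column $l$ of the determinant by its divided difference at $s_1,\dots,s_l$. As all $s_l\to1$, we therefore have
\[
\frac{\det_{k,l}I_\nu(\mu_ks_l)}{\Delta(s)}\to
\det_{k,l}\left[\frac{\mu_k^{l-1}I_\nu^{(l-1)}(\mu_k)}{(l-1)!}\right],
\qquad
\frac{\Delta(s^2)}{\Delta(s)}\to2^{n(n-1)/2}.
\]
The factorials and the power of two cancel one factor $C_n$ in (\ref{twisted}). This proves (\ref{Z}) for every integer $\nu$.

\section{Conclusions}

We have proved the Itzykson--Zuber formula (\ref{IZ}) for complex rectangular matrices of every size, including its normalization, and the mass dependence (\ref{Z}) of the effective partition function for every integer topological charge. Apart from the Jacobian of the singular value decomposition, the proof of (\ref{IZ}) consists of the one-dimensional integral (\ref{one}), the Gaussian shift (\ref{shift}) and the comparison of degrees (\ref{unique}).

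The argument also accounts for the coincidence, noticed in \cite{JSV} and proved in \cite{AW}, between $\nu$ extra rows and topological charge $\nu$. Extra rows put the factor $\prod_kx_k^\nu$ into the weight through the Jacobian, while topological charge puts it there through the determinant. Since the weight fixes the kernel, the two integrals must be related by (\ref{same}).

\end{document}
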